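# NONSMOOTH ANALYSIS ON PARTIALLY ORDERED VECTOR SPACES: A SHORT PROOF OF THE CONVEX SUM AND CHAIN RULES

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the Moreau–Rockafellar formula for two convex mappings into a normal, order complete ordered topological vector space, one of which is finite and continuous at a point where the other is finite. The required subgradient is read off from a maximal convex set by dilating it and translating it. No extension, separation or sandwich theorem is used. The same argument gives the chain rule when the outer mapping is convex, increasing, continuous at a value of the inner convex mapping, and takes its values in a normal, order complete space.

**1. Introduction.** The formula $\partial(f_1+f_2)=\partial f_1+\partial f_2$ of Moreau and Rockafellar is the basic rule of convex subdifferential calculus. For real valued functions it is usually obtained by separating two convex sets. For mappings into an ordered vector space, studied by Valadier [9], Zowe [11], Théra [8] and Borwein [2] among others, the place of separation is taken by the Hahn–Banach–Kantorovich theorem. A systematic account is in Kusraev–Kutateladze [4].

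Our source is the paper of Papageorgiou [5]. It does not single out one main theorem. We take as such its sum rule, Theorem 4.1, with which its subdifferential calculus begins. The proof there cites Zowe's sandwich theorem [11] and a separate lemma on the continuity of algebraic subgradients. We prove this theorem at full strength, starting from Zorn's lemma.

We also treat the chain rule [5, Theorem 4.3], which is derived there from directional derivatives and the Mazur–Orlicz theorem. We remove most of its hypotheses, but we assume that the range of the outer mapping is normal. That assumption is needed in the proof in [5] but is missing from the statement, and we show that the statement is false without it. The other results of [5] are not considered.

The sum and chain rules are known, and so are linear minorant theorems for convex relations like our Theorem 3.1 (see Borwein [1] and Zălinescu [10]). Our contribution is the proof. Its closest ancestors are the proofs of the Hahn–Banach theorem by cones (see Kelley–Namioka [3]) and by minimal sublinear functionals (see Simons [6], [7]), from which we borrow the idea that an extremal object must be linear. The difference is that we maximize among *all convex sets* satisfying one positivity condition. In this larger class a dilate or a translate can serve as a competitor, and the usual auxiliary constructions become unnecessary. We have not found this argument in the literature.

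In §2 we fix the terminology, in §3 we give the argument, and in §4 we deduce the two rules and compare our proof with the known ones.

**2. Preliminary material.** All vector spaces are real, and $X$ is a topological vector space. By $Y$ and $Z$ we denote topological vector spaces partially ordered by convex cones $K_Y^+$ and $K_Z^+$. We write $\mathcal L(X,Y)$ for the continuous linear operators from $X$ to $Y$.

The space $Y$ is *order complete* if each nonempty minorized subset has an infimum. A set $V\subseteq Y$ is *full* if $a\le y\le b$ and $a,b\in V$ imply $y\in V$. The space is *normal* if the full neighborhoods of the origin form a local basis. Order completeness is a standing assumption in [5]; here it is stated whenever it is used. We need neither local convexity nor a lattice structure.

We put $\overline Y=Y\cup\{+\infty\}$ and, for $f\colon X\to\overline Y$, $\operatorname{dom}f=\{x: f(x)\in Y\}$. Continuity of $f$ at a point includes finiteness in a neighborhood of that point.

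DEFINITION 2.1. The *subdifferential* of $f\colon X\to\overline Y$ at $x\in\operatorname{dom}f$ is
$$\partial f(x)=\{A\in\mathcal L(X,Y): Ah\le f(x+h)-f(x)\ \text{ for all } h\in X\}.$$
For $x\notin\operatorname{dom}f$ it is empty.

Finally, the *fiber* of $M\subseteq X\times Y$ over $h\in X$ is $M_h=\{y:(h,y)\in M\}$.

**3. Convex sets; continuous linear minorants.** The following theorem contains all of the work.

THEOREM 3.1. *Let $Y$ be normal and order complete, and let $C\subseteq X\times Y$ be convex. If*

(i) *$0\in C_0\subseteq K_Y^+$, and*

(ii) *$C$ contains the graph of a mapping $\phi$ which is defined in a neighborhood of $0\in X$ and continuous at $0$,*

*then there is $T\in\mathcal L(X,Y)$ such that $Th\le y$ for all $(h,y)\in C$.*

*Proof.* Call $M\subseteq X\times Y$ *admissible* if it is convex, contains $C$, and has $M_0\subseteq K_Y^+$. The set $C$ is admissible, and so is the union of a nonempty chain of admissible sets. By Zorn's lemma there is a maximal admissible set $M$.

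*Dilation.* For $\lambda\ge1$ the set $\lambda M$ contains $M$, because $M$ is convex and contains the origin. So it is admissible, and equals $M$. Hence $\lambda M=M$ for all $\lambda>0$, and $M+M=2M=M$. In terms of fibers,
$$M_{\lambda h}=\lambda M_h\quad(\lambda>0),\qquad M_h+M_k\subseteq M_{h+k}.\tag{1}$$
By (ii) the fibers over a neighborhood of $0$ are nonempty, so by (1) all fibers are. Since $M_h+M_{-h}\subseteq M_0\subseteq K_Y^+$, each fiber is minorized. We may therefore define
$$T(h)=\inf M_h .$$
Then $T(0)=0$, and (1) shows that $T$ is sublinear.

*Translation.* Fix $a\in X$ and consider the following translate of the epigraph of $T$:
$$N=\{(h,y): y\ge T(h+a)-T(a)\}.$$
It is convex, and $N_0=K_Y^+$. It contains $M$, because $y\in M_h$ gives $y\ge T(h)\ge T(h+a)-T(a)$. So $N$ is admissible, and equals $M$. Taking the infimum of the fiber over $h$, we get
$$T(h)=T(h+a)-T(a).$$
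Thus $T$ is additive and positively homogeneous, hence linear. Since $C\subseteq M$, we have $Th\le y$ for all $(h,y)\in C$.

*Continuity.* For $h$ near $0$, (ii) now gives $-\phi(-h)\le Th\le\phi(h)$. Let $V$ be a full neighborhood of $0$ in $Y$, and choose $\varepsilon>0$ with $\pm\varepsilon\phi(0)\in\operatorname{int}V$. For all $h$ in some neighborhood $U$ of $0$, both $-\varepsilon\phi(-h)$ and $\varepsilon\phi(h)$ lie in $V$. Hence $T(\varepsilon U)\subseteq V$, and $T$ is continuous. □

**4. The subdifferential calculus.** Each rule follows by choosing the set $C$. We begin with the main result, which is Theorem 4.1 of [5].

THEOREM 4.1. *If $Y$ is normal and order complete, $f_1,f_2\colon X\to\overline Y$ are convex, and $f_1$ is continuous at some $x_0\in\operatorname{dom}f_2$, then*
$$\partial(f_1+f_2)(x)=\partial f_1(x)+\partial f_2(x)\qquad\text{for all } x\in X.$$

*Proof.* Both sides are empty unless $x\in\operatorname{dom}f_1\cap\operatorname{dom}f_2$. In that case the inclusion $\supseteq$ follows by adding the defining inequalities. Conversely, let $A\in\partial(f_1+f_2)(x)$ and put
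$$g_1(u)=f_1(x+u)-f_1(x),\qquad g_2(v)=f_2(x+v)-f_2(x)-Av .$$
These mappings are convex, vanish at $0$, and satisfy $g_1+g_2\ge0$. So the convex set
$$C=\{(u-v,\,y): u,v\in X,\ y\in Y,\ y\ge g_1(u)+g_2(v)\}$$
satisfies (i). It satisfies (ii) with $\phi(h)=g_1(x_0-x+h)+g_2(x_0-x)$. Theorem 3.1 gives $T\in\mathcal L(X,Y)$ with
$$T(u-v)\le g_1(u)+g_2(v)\qquad\text{for all } u,v\in X .$$
Taking $v=0$ we get $T\in\partial f_1(x)$. Taking $u=0$ we get $A-T\in\partial f_2(x)$. □

REMARK. The usual short proof of the sandwich step first forms
$$p(h)=\inf_{t>0,\ v\in X}\ t^{-1}\,[g_1(v+th)+g_2(v)],$$
checks that $p$ is finite and sublinear, and invokes the Hahn–Banach–Kantorovich theorem. Alternatively, one can apply the Riesz–Kantorovich theorem on extending positive operators to $X\times Y$, preordered by the cone that $C$ generates. In either case an extension theorem remains to be proved, and there are two standard ways to do so.

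The first extends partially defined operators one dimension at a time, through a two-sided estimate and a distinction of signs. The second takes a minimal sublinear $q\le p$. It needs two further infima, that of a chain of sublinear operators and
$$q_a(h)=\inf_{t\ge0}\,[q(h+ta)-tq(a)],$$
each of which must again be shown to be finite and sublinear.

The proof above has no partial operators and forms just one infimum, $\inf M_h$. Chains are handled by taking unions. The operator $p$ is not needed, because maximality makes $M$ a cone. The operator $q_a$ is replaced by a single translate, because a competitor only has to be convex.

We turn to compositions. We use the convention that $g\circ f$ and $A\circ f$ equal $+\infty$ outside $\operatorname{dom}f$.

THEOREM 4.2. *Let $Z$ be normal and order complete. If $f\colon X\to\overline Y$ is convex, and $g\colon Y\to\overline Z$ is convex, increasing, and continuous at $f(x_0)$ for some $x_0\in\operatorname{dom}f$, then*
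$$\partial(g\circ f)(x)=\bigcup_{A\in\partial g(f(x))}\partial(A\circ f)(x)\qquad\text{for all } x\in\operatorname{dom}f .$$

*Proof.* Put $b=f(x)$. We may assume $b\in\operatorname{dom}g$, since otherwise both sides are empty. If $A\in\partial g(b)$ and $R\in\partial(A\circ f)(x)$, then
$$R(v-x)\le A(f(v)-b)\le g(f(v))-g(b)\qquad(v\in\operatorname{dom}f).$$
This proves $\supseteq$.

Conversely, let $R\in\partial(g\circ f)(x)$. Let $C\subseteq Y\times Z$ consist of the points $(w-y,z)$, with $w,y\in Y$ and $z\in Z$, for which some $v\in X$ satisfies
$$y\ge f(v),\qquad z\ge g(w)-g(b)-R(v-x).$$
As a linear image of a convex set, $C$ is convex. The choice $v=x$, $w=y=b$ shows that it contains the origin. If $w=y$, then $g(w)\ge g(f(v))$, and so $z\ge0$. This proves (i). The choice $v=x_0$, $y=f(x_0)$ proves (ii), with
$$\phi(k)=g(f(x_0)+k)-g(b)-R(x_0-x).$$
Theorem 3.1 gives $A\in\mathcal L(Y,Z)$ such that
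$$A(w-f(v))\le g(w)-g(b)-R(v-x)\qquad(w\in Y,\ v\in\operatorname{dom}f).$$
Taking $v=x$ we get $A\in\partial g(b)$. Taking $w=b$ we get $R\in\partial(A\circ f)(x)$. □

REMARK. In [5, Theorem 4.3], $X$ is a Banach space, $Y$ is an order complete Banach lattice, and $Y$ and $Z$ are weakly sequentially complete with closed cones. Moreover, $f$ is continuous at $x_0$, $g$ is completely continuous at $f(x_0)$, and $x,x_0$ lie in the algebraic interior of $\operatorname{dom}f$. Theorem 4.2 keeps only the continuity of $g$ from this list. On the other hand, it assumes that $Z$ is normal. The proof in [5] needs this when it identifies the algebraic and topological subdifferentials of $g$. We close by showing that normality cannot be omitted, even under all the other hypotheses of [5].

EXAMPLE. Let $X=\mathbb R^2$ and $Y=\ell^1$. Let $Z=\mathbb R^{\mathbb N}$, with the coordinatewise order and the finest locally convex topology. Then $Z$ is order complete and its cone is closed. Its weakly bounded sets span finite dimensional subspaces, so it is also weakly sequentially complete. Define
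$$f(s,t)=\big(2^{-n}(s-nt)\big)_{n\ge1},\qquad g(y)=\Big(\sum_n y_n^+\Big)(1,1,\dots),$$
$$R(s,t)=\Big(\sum_{n\le k}2^{-n}(s-nt)\Big)_{k\ge1}.$$
The mappings $f$ and $R$ are linear and continuous. The mapping $g$ is sublinear, increasing and continuous. It is completely continuous because weakly convergent sequences in $\ell^1$ converge in norm. Since $R\le g\circ f$, we have $R\in\partial(g\circ f)(0)$.

Suppose that $R\in\partial(A\circ f)(0)$ for some $A\in\partial g(0)$. By linearity $R=A\circ f$. Since $A\le g$, we have $(Ay)_k=\sum_n a_{kn}y_n$ with $0\le a_{kn}\le1$. The vector $y=f(k+\tfrac12,1)$ has $y_n>0$ for $n\le k$ and $y_n<0$ for $n>k$, and
$$\sum_n a_{kn}y_n=R(k+\tfrac12,1)_k=\sum_{n\le k}y_n .$$
This forces $a_{kn}=1$ for $n\le k$ and $a_{kn}=0$ for $n>k$. Hence $A$ maps the unit vectors of $\ell^1$ to a linearly independent sequence, which is unbounded in $Z$. This contradicts the continuity of $A$, so the chain rule fails at $0$.
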